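# SHARP SWITCHING BOUNDS FOR CONTINUOUS-TIME LINEAR-SYSTEM OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider an autonomous linear system with $n$ states on $[0,T]$, a compact control region, a closed convex terminal set, and a loss rate that is a linear function of the state plus a continuous function of the control. Suppose the terminal set contains a point at relative depth $\delta>0$ in the reachable set. We prove that some control with at most $C(n+\omega T)/\sqrt{\varepsilon\delta}$ switchings satisfies the terminal condition exactly and is optimal to within a fraction $\varepsilon$ of the range of feasible losses. Here $\omega$ is the largest imaginary part of an eigenvalue, and $C$ is an absolute constant. For small $\varepsilon\delta$ this order is best possible.

For exactly optimal controls, with real eigenvalues, linear loss and a polygonal control region, the worst-case number of switchings is shown to lie between $(n-2)\kappa$ and $n\kappa$, where $\kappa$ is an explicit constant of the polygon. No general position condition is assumed.

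## Chapter I. INTRODUCTION

The number of switchings of a control measures the effort needed to store and apply it. Jizmagian [1, Theorem 6.6] showed that linear loss problems over a polytope have optimal controls with finitely many switchings, even when Pontryagin's general position condition fails. For real eigenvalues and a $k\times p$ constraint matrix, his Proposition 6.5 bounds their number by
$$(n+1)^2(p-k)\binom pk. \tag{1.1}$$
His bound for feasible, nearly optimal controls (Proposition 6.4) also grows with the number of basis changes of a parametric program. This paper strengthens these statements in two ways.

Chapter II defines the problem and reviews the existing bounds. Chapter III proves the principal tool, a Bernstein inequality for vector-valued exponential polynomials that is uniform in the real parts of the exponents. Chapter IV treats the parametric program from which extremal controls are obtained.

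The first main result is Theorem 5.2. If the terminal set contains a point of depth $\delta$ in the reachable set, there is an exactly feasible, $\varepsilon$-optimal control with at most
$$C\,\frac{n+\omega T}{\sqrt{\varepsilon\delta}} \tag{1.2}$$
switchings. The control region may be any compact set, and neither it nor the number of inputs appears in the bound. For real eigenvalues, the horizon and the size of the eigenvalues do not appear either.

The second main result, Theorem 5.3 together with Theorem 6.2, concerns exact optimality. Classical tools replace (1.1) by $nE$, where $E$ is the number of edge directions of the polytope. This count still overstates the growth in $n$. For real eigenvalues and linear loss, we determine the true growth rate $\kappa(U)$ for every polygon $U$. It is $5/2$ for a triangle, where $E=3$. It is $q/2+1$ for a regular polygon with an odd number $q$ of sides, where $E=q$.

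The examples of Chapter VI supply the lower bounds. They show that (1.2) has the right order for small $\varepsilon\delta$, and that no bound independent of the control region is possible at $\varepsilon=0$.

## Chapter II. OPTIMAL CONTROL

Throughout, $C$ and $c$ denote positive absolute constants whose values may change. Primes denote derivatives.

### A. The Control Problem

The problem is to minimize
$$J(u)=\int_0^T\big[f_0\cdot x(t)+f(u(t))\big]\,dt$$
over measurable controls, subject to
$$\dot x=Fx+Gu,\qquad x(0)=0,\qquad x(T)\in\mathcal S,\qquad u(t)\in U. \tag{2.1}$$
Here $x\in\mathbb R^n$, the set $U\subset\mathbb R^m$ is compact, $f$ is continuous, and $\mathcal S$ is closed and convex. This includes the linear, minimum fuel and quadratic losses of [1]. We assume that a feasible control, one satisfying (2.1), exists.

With $\lambda$ ranging over the eigenvalues of $F$, put
$$\omega=\max|\operatorname{Im}\lambda|,\qquad \omega_0=\max\big(|\operatorname{Im}\lambda|-|\operatorname{Re}\lambda|\big)_+\le\omega .$$

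**Definition 2.1.** Let $J^*$ and $J^{**}$ be the least and greatest losses of feasible controls. A control is *$\varepsilon$-optimal* if it is feasible and $J(u)\le J^*+\varepsilon(J^{**}-J^*)$.

**Definition 2.2.** A point $y$ has *depth* $\delta$ in a compact convex set $Q$ if $y+\delta(Q-Q)\subset Q$.

A point of depth $\delta$ also has every smaller depth, and each relative interior point has some positive depth. Let $R$ be the set of states reachable at time $T$ when the terminal condition is dropped. The assumption in [1, Chapter V] that a ball about the target is reachable thus gives the target positive depth in $R$.

### B. The Augmented System

Adjoining the accumulated loss to the state gives a system
$$\dot y=\bar Fy+\bar Gv,\qquad y(0)=0,\qquad y\in\mathbb R^r,\qquad v(t)\in V\subset\mathbb R^l. \tag{2.2}$$
Here $r=n+1$ and $V=\{(f(u),u):u\in U\}$. If $f$ is linear, we absorb it into $\bar G$ and take $V=U$. The additional eigenvalue is zero, so $\omega$ and $\omega_0$ are unchanged. Statements about (2.2) below hold for arbitrary real matrices and any nonempty compact $V$.

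Define
$$h(\zeta)=\max_{v\in V}\zeta\cdot v,\qquad \|\zeta\|=\max_{v,w\in V}|\zeta\cdot(v-w)|,\qquad \gamma_\psi(t)=\bar G^{\mathsf T}e^{\bar F^{\mathsf T}(T-t)}\psi. \tag{2.3}$$
The middle formula also defines a seminorm on $\mathbb C^l$.

By the Lyapunov–Aumann theorem [2], the reachable set $\bar R$ of (2.2) is compact and convex, and it does not change when $V$ is replaced by $\operatorname{conv}V$. In particular, $J^*$ and $J^{**}$ are attained. The support functions of $\bar R$ and $\bar R-\bar R$ at $\psi$ are, respectively,
$$\int_0^Th(\gamma_\psi)\,dt\qquad\text{and}\qquad\int_0^T\|\gamma_\psi\|\,dt. \tag{2.4}$$

**Definition 2.3.** A control is *extreme* if it is piecewise constant and its values $v(t)$ are extreme points of $\operatorname{conv}V$.

These values belong to $V$. For linear loss over a polytope, an extreme control is a bang-bang control.

### C. Existing Bounds

*Counting of Zeros.* Feldbaum's theorem [3] bounds the switchings by counting zeros of the edge switching functions, assuming real eigenvalues and general position. Finite switching without general position was also proved by Halkin [4] and Levinson [5], and Sussmann [6] gave uniform bounds for a class of analytic systems. Qin, Wang and Yu [7] bound the switchings of time-optimal controls in a ball. Dalin, Ovseevich and Margaliot [8] study the linear growth in $T$ for a single input.

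*Discrete Approximations.* The work closest to (1.2) is that of Veliov [9] and Doitchinov and Veliov [10]. For a fixed linear system, controls with $O(K)$ pieces approximate the reachable set to order $K^{-2}$. The exponent $1/2$ in (1.2) is therefore known. The constants in such estimates depend on the system matrices, the control region and the horizon. The new point is that the relative error is at most $C(n+\omega T)^2/K^2$ for all systems simultaneously.

*Inequalities for Exponential Sums.* Newman's inequality [11] has a constant proportional to the sum of the exponents. The Bernstein inequality of Borwein and Erdélyi [12] is uniform in real exponents, but its factor, of order $n/\min(t,T-t)$, is not integrable. A partition of bounded size requires both uniformity and integrability, and Theorem 3.1 provides both. Our use of a Blaschke product inside a contour integral follows Newman.

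## Chapter III. EXPONENTIAL POLYNOMIALS

In this chapter $\|\cdot\|$ is any seminorm on $\mathbb C^l$, and $\partial=d/dt$. A function $\gamma$ with values in $\mathbb C^l$ *has exponents* $\lambda_1,\dots,\lambda_r$ if $\prod_j(\partial-\lambda_j)\gamma=0$. Repeated exponents are allowed. We fix the sequence
$$t_k=(1.01)^{-k}/50,\qquad k=0,1,2,\dots$$

### A. Decaying Functions on a Half-Line

**Lemma 3.1.** Let $\beta_1,\dots,\beta_r$ be nonzero, with $|\operatorname{Im}\beta_j|\le\operatorname{Re}\beta_j$. There are numbers $\nu_k^0>0$, depending only on the $\beta_j$, such that $\sum_k\nu^0_k\le Cr$ and every $g$ with exponents $-\beta_1,\dots,-\beta_r$ satisfies
$$t_k\|g(z)\|\le C(\nu_k^0)^2e^{C\nu_k^0}\int_{t_k}^\infty\sqrt{t_k/\tau}\,\|g(\tau)\|\,d\tau\qquad\text{for }|z-2t_k|\le t_k/10. \tag{3.1}$$

**Proof of Lemma 3.1.**

*Step I: The Blaschke product.* Put $a_j=|\beta_j|$, and write $\mu=x+iy$. Let
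$$B(\mu)=\prod_j\frac{\mu+\beta_j}{\mu-\bar\beta_j}.$$
The numbers $|\mu+\beta_j|^2$ and $|\mu-\bar\beta_j|^2$ differ by $4x\operatorname{Re}\beta_j$. When $|x|\le|y|/2$, both are at least $c(y^2+a_j^2)$, because $\mu$ is separated by a fixed angle from $-\beta_j$ and $\bar\beta_j$. Hence, for an absolute $C_0\ge1$,
$$\big|\log|B(\mu)|\big|\le|x|\,\Delta(|y|)\quad\text{if }|x|\le|y|/2,\qquad \Delta(y)=C_0\sum_j\frac{a_j}{a_j^2+y^2}. \tag{3.2}$$
On $[0,\infty)$ the function $\Delta(y)$ decreases and $y^2\Delta(y)$ increases. Also $\int_0^\infty\Delta=\pi C_0r/2$.

*Step II: A localized bound for the transform.* Let $\hat g$ be the Laplace transform of $g$. It is rational and vanishes at infinity, and the only possible poles of $B\hat g$ are the $\bar\beta_j$. Fix $t,\xi>0$ with $\Delta(\xi)\le t/4$, and put
$$W=\int_0^\infty\min\Big(1,\frac{t+1/\xi}{\tau}\Big)\|g(\tau)\|\,d\tau .$$
We claim that
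$$\|B(\mu)\hat g(\mu)\|\le CW\qquad\text{if }\operatorname{Re}\mu\le0\text{ and }|\mu|\ge\xi. \tag{3.3}$$

Let $b=1/(4t+4/\xi)$ and $\Omega=\{x\le b\min(1,y^2/\xi^2)\}$. In $\Omega$ we have $x\le|y|/4$, so $\Omega$ contains neither $\xi$ nor any $\bar\beta_j$. On its boundary, (3.2) and the two monotonicity properties give $\log|B|\le b\Delta(\xi)\le1$. On the boundary we also have $0\le x\le b\le\xi/4$, and therefore
$$\Big|\frac{\mu}{\mu-\xi}\Big|^2\le C\min(1,y^2/\xi^2)=\frac{Cx}b,\qquad \frac xb\,e^{-x\tau}\le\min\Big(1,\frac1{b\tau}\Big).$$
Thus $\mu^2(\mu-\xi)^{-2}B\hat g$ has seminorm at most $CW$ on the boundary. By the maximum principle the same holds throughout $\Omega$. Since $|\mu/(\mu-\xi)|\ge1/2$ in the range of (3.3), the claim follows.

*Step III: Inversion.* For $|z-t|\le t/10$, the residue theorem gives
$$g(z)=\frac1{2\pi i}\int e^{\mu z}\hat g(\mu)\,d\mu .$$
The path consists of the segment $[-i\xi,i\xi]$ and the two rays $\mu=\pm i\xi+\rho(-1\pm2i)$, $\rho\ge0$.

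On the rays, $\operatorname{Re}(\mu z)\le\xi t-3\rho t/4$, and $1/|B|\le e^{\rho t/4}$ by (3.2). So (3.3) yields
$$\|e^{\mu z}\hat g(\mu)\|\le CWe^{\xi t-\rho t/2}. \tag{3.4}$$
On the segment, insert the integral defining $\hat g$ and use
$$\Big|\int_{-\xi}^{\xi}e^{iy(z-\tau)}dy\Big|\le2e^{\xi t}\min\big(\xi,|z-\tau|^{-1}\big).$$
Treating $\tau\le3t$ and $\tau>3t$ separately, we find that the segment contributes at most $C\xi e^{\xi t}W$.

*Step IV: Choice of $\xi$.* Define
$$\xi_0(t)=\inf\{y\ge0:\Delta(y)\le t/4\},\qquad s(t)=\sum_j\min\Big(a_jt,\frac1{a_jt}\Big),\qquad \nu(t)=t\xi_0(t)+s(t)^{1/8}.$$
Put $W_0=\int_0^\infty\min(1,\sqrt{t/\tau})\|g(\tau)\|\,d\tau$ and $L=(4C_0s(t))^{-1/2}$. We show that
$$t\|g(z)\|\le C\nu(t)^2e^{C\nu(t)}W_0\qquad\text{for }|z-t|\le t/10. \tag{3.5}$$

Suppose $L<2$, so that $\nu(t)\ge c$. Take $\xi=\xi_0(t)+1/t$. Then $W\le2W_0$, and Step III gives $t\|g(z)\|\le C(1+\xi t)e^{\xi t}W_0$. This proves (3.5) in this case.

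Suppose $L\ge2$. Take $\xi=1/(Lt)$, which is allowed because $\Delta(\xi)\le C_0tL^2s(t)=t/4$. In the annulus $\xi\le|\mu|\le L/t$,
$$\sum_j\min\big(a_j/|\mu|,\ |\mu|/a_j\big)\le Ls(t)\le1/8 .$$
So $\hat g$ has no pole there, and $1/|B|\le C$. By (3.3), $\|\hat g\|\le CW$ in the left half of the annulus.

Replace the parts of the rays inside the annulus by the left half of the inner circle and the left arc of the outer circle between the rays. The rays meet the outer circle at $\rho\ge(L/t-\xi)/\sqrt5\ge L/(3t)$. Hence $\operatorname{Re}(\mu z)\le-L/5$ on the outer arc. Using (3.4) on the remaining rays, we obtain
$$t\|g(z)\|\le C\big(L^{-1}+Le^{-L/5}+e^{-L/6}\big)W\le CW/L .$$
Since $W\le\sqrt{2L}\,W_0$ and $L^{-1/2}\le C\nu(t)^2$, (3.5) follows.

*Step V: Summation.* Put $\nu^0_k=\nu(t_k)$. Applying (3.5) to the translate $g(t_k+\cdot)$, with $t=t_k$, gives (3.1). Since $\xi_0$ is nonincreasing,
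$$\sum_kt_k\xi_0(t_k)\le C\int_0^\infty\xi_0(t)\,dt=4C\int_0^\infty\Delta(y)\,dy\le Cr .$$
Finally, summing geometric series,
$$\sum_ks(t_k)^{1/8}\le\sum_j\sum_k\min\Big(a_jt_k,\frac1{a_jt_k}\Big)^{1/8}\le Cr .$$

Q.E.D.

### B. Removal of Rapidly Growing Terms

**Lemma 3.2.** Let $N\ge r$, and suppose $|\operatorname{Im}\lambda_j|\le N+|\operatorname{Re}\lambda_j|$ for $j=1,\dots,r$. There is $\sigma\in[N,CN]$, different from every $\operatorname{Re}\lambda_j$, with the following property. Write any $\gamma$ with these exponents as $\gamma_-+\gamma_+$, where $\gamma_-$ collects the terms with $\operatorname{Re}\lambda_j<\sigma$. Put $\|\gamma\|_1=\int_0^1\|\gamma\|$. Then
$$\max_{|z|\le1/20}\|\gamma_+(z)\|+\int_0^\infty e^{-21\sigma t}\|\gamma_-(t)\|\,dt\le C\|\gamma\|_1 .$$

**Proof of Lemma 3.2.**

Let $P(\mu)=\prod_j(\mu-\lambda_j)$, and let $\ell$ be $1$ or $1/40$. Take a smooth $\chi$ equal to $1$ on $(-\infty,\ell/2]$ and to $0$ on $[\ell,\infty)$, with $|\chi^{(j)}|\le(8r/\ell)^j$ for $0\le j\le r$. The standard construction convolves a smooth step with $r$ averaging kernels of width $\ell/(4r)$.

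For large $\operatorname{Re}\mu$, integration by parts and $P(\partial)\gamma=0$ give
$$\int_0^\infty\gamma\;P(-\partial)\big[(1-\chi)e^{-\mu\tau}\big]\,d\tau=0 .$$
Hence, by analytic continuation,
$$\hat\gamma(\mu)=\int_0^{\ell/2}\gamma(\tau)e^{-\mu\tau}d\tau+\Phi_\ell(\mu),\qquad \Phi_\ell(\mu)=\int_{\ell/2}^{\ell}\gamma(\tau)e^{-\mu\tau}\,\frac{P(\mu-\partial)\chi(\tau)}{P(\mu)}\,d\tau .$$
The first term is entire. So $\gamma_+(z)$ and $\gamma_-(z)$ are the sums of the residues of $e^{\mu z}\Phi_\ell(\mu)$ to the right and to the left of $\operatorname{Re}\mu=\sigma$. The fraction in $\Phi_\ell$ is bounded in modulus by
$$\Pi(\mu)=\prod_j\Big(1+\frac{320N}{|\mu-\lambda_j|}\Big).$$

The mean of $\sum_j\log(1+320N/|\sigma-\operatorname{Re}\lambda_j|)$ over any $\sigma$-interval of length $N$ is at most $C_1r$, for an absolute $C_1\ge\log321$. We can therefore choose $\sigma\in[10C_1N,(10C_1+1)N]$ so that $\Pi\le e^{\sigma/10}$ on the line $\operatorname{Re}\mu=\sigma$.

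We use two paths. Both contain the segment joining the points $\sigma\pm3i\sigma$. The right path continues from its ends in the directions $1\pm i$, and the left path in the directions $-1\pm i$. On all four rays $|\operatorname{Im}\mu|-|\operatorname{Re}\mu|\ge2\sigma$. So $|\mu-\lambda_j|\ge N$ there, and again $\Pi\le e^{\sigma/10}$. The paths enclose the exponents of $\gamma_+$ and $\gamma_-$, respectively.

For $\gamma_+$, take $\ell=1$ and $|z|\le1/20$. On and inside the right path, $|\mu|\le4\operatorname{Re}\mu$. Thus $|e^{\mu(z-\tau)}|\le e^{-0.3\operatorname{Re}\mu}$ for $\tau\ge1/2$, and
$$\|\gamma_+(z)\|\le C\sigma e^{-\sigma/5}\|\gamma\|_1\le C\|\gamma\|_1 .$$

For $\gamma_-$, take $\ell=1/40$ and real $t\ge1/20$. If $\operatorname{Re}\mu=\sigma-\rho$ with $\rho\ge0$, then $|e^{\mu(t-\tau)}|\le e^{\sigma t-\rho/40}$ for $0\le\tau\le\ell$. Integration over the left path gives
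$$\|\gamma_-(t)\|\le C\sigma e^{\sigma/10+\sigma t}\|\gamma\|_1 .$$
This bounds the required integral over $t\ge1/20$. On $[0,1/20]$, use $\gamma_-=\gamma-\gamma_+$.

Q.E.D.

### C. A Uniform Bernstein Inequality

For an interval $I$ of length $|I|$, put
$$A_I(\gamma)=\int_I\big(\|\gamma\|+|I|^2\|\gamma''\|\big)\,dt .$$

**Theorem 3.1.** Suppose $|\operatorname{Im}\lambda_j|\le\omega_0+|\operatorname{Re}\lambda_j|$ for $j=1,\dots,r$, where $\omega_0\ge0$. Let $N=r+\omega_0T$. There are countably many nonoverlapping intervals $I\subset[0,T]$, covering all but finitely many points, and weights $\nu_I>0$, such that
$$\sum_I\nu_I\le CN,\qquad\qquad\sum_I\nu_I^{-2}A_I(\gamma)\le C\int_0^T\|\gamma\|\,dt \tag{3.6}$$
for every $\gamma$ with these exponents. The intervals and weights do not depend on $\gamma$, on $l$, or on the seminorm.

**Proof of Theorem 3.1.**

First work on $[0,1]$ under the hypotheses of Lemma 3.2. The function $g=e^{-21\sigma t}\gamma_-$ has exponents $-\beta_j$, where $\beta_j=21\sigma-\lambda_j$ and $\operatorname{Re}\lambda_j<\sigma$. These satisfy the hypothesis of Lemma 3.1. If there are no such exponents, put $\nu_k^0=0$. Define
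$$\nu_k=\nu_k^0+Nt_k+t_k^{1/4},\qquad M_k=\int_{t_k}^\infty\sqrt{t_k/\tau}\,\|g\|\,d\tau+\sqrt{t_k}\,\|\gamma\|_1+\int_{t_k}^{3t_k}\|\gamma\|\,d\tau .$$
Since the $t_k$ are geometric, the two lemmas give $\sum\nu_k\le CN$ and $\sum M_k\le C\|\gamma\|_1$. Applied to $\gamma=\gamma_++e^{21\sigma z}g$, they also give
$$t_k\|\gamma(z)\|\le C\nu_k^2e^{C\nu_k}M_k\qquad\text{for }|z-2t_k|\le t_k/10. \tag{3.7}$$

Let $I_k=[2t_{k+1},2t_k]$, whose length is at most $t_k/50$. We claim that
$$A_{I_k}(\gamma)\le C\nu_k^2M_k. \tag{3.8}$$
For $\nu_k\le1$, this follows from (3.7) and Cauchy's estimate.

For $\nu_k>1$, (3.7) provides a Taylor polynomial $\varphi$, of degree at most $d=\lceil C\nu_k\rceil$, with $\|\gamma-\varphi\|\le M_k/t_k$ on $|z-2t_k|\le t_k/20$. Cauchy's estimate gives $A_{I_k}(\gamma-\varphi)\le CM_k$. By the last term of $M_k$, the integral of $\|\varphi\|$ over the real diameter of this smaller disc is at most $CM_k$.

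Now recall Bernstein's inequality
$$\int_{-a}^a\|p'\|\le C(a)\,d\int_{-1}^1\|p\|\qquad(\deg p\le d,\quad 0<a<1).$$
It holds for any seminorm. Indeed, the M. Riesz interpolation formula [13, Chapter X] writes the derivative of a trigonometric polynomial of degree $d+1$ as a combination of translates whose coefficients have total modulus $d+1$. Apply this formula to $p(\cos\phi)\sin\phi$.

Two rescaled applications of Bernstein's inequality give $A_{I_k}(\varphi)\le Cd^2M_k$. This proves (3.8).

The intervals $I_k$ cover $(0,1/25]$ and satisfy both inequalities of (3.6). To cover $(0,T/2]$, apply this construction, after rescaling, to the 25 intervals $[jT/50,\ jT/50+T/2]$, $0\le j\le24$. The rescaled exponents satisfy the hypothesis of Lemma 3.2. Reverse time to cover $[T/2,T)$, and add the 50 resulting estimates.

Q.E.D.

## Chapter IV. PARAMETRIC PROGRAMMING

The subproblem of [1] has the form
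$$\text{maximize }\ \gamma(t)\cdot v\quad\text{over }v\in V,\qquad 0\le t\le T, \tag{4.1}$$
where $\gamma$ is real and has exponents $\lambda_1,\dots,\lambda_r$. From now on, $h$ and $\|\cdot\|$ are those of (2.3).

### A. Solution on a Fixed Partition

**Theorem 4.1.** Let the exponents and $N$ be as in Theorem 3.1, and let $0<\eta\le1$. There is a partition of $[0,T]$ into at most $CN/\sqrt\eta$ intervals $Z$, independent of $\gamma$ and $V$, with the following two properties.

(a) Some real $\tilde\gamma$, affine on each $Z$, satisfies $\int_0^T\|\gamma-\tilde\gamma\|\le\eta\int_0^T\|\gamma\|$.

(b) $\displaystyle\int_0^Th(\gamma)-\sum_Zh\Big(\int_Z\gamma\Big)\le\eta\int_0^T\|\gamma\|$.

**Proof of Theorem 4.1.**

Let $\theta=c\sqrt\eta$. Divide each interval $I$ of Theorem 3.1 with $\nu_I\ge\theta$ into $\lceil\nu_I/\theta\rceil$ equal cells. On these cells let $\tilde\gamma$ interpolate $\gamma$ linearly. Make each component of the rest of $[0,T]$ a single cell, and put $\tilde\gamma=0$ there. There are at most $1+3\sum\nu_I/\theta$ cells.

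A divided interval $I$ has cell length $\ell\le|I|\theta/\nu_I$, and $\int_I\|\gamma-\tilde\gamma\|\le\ell^2\int_I\|\gamma''\|$. For every other $I$ we have $\theta/\nu_I>1$. In both cases,
$$\int_I\|\gamma-\tilde\gamma\|\le\theta^2\nu_I^{-2}A_I(\gamma). \tag{4.2}$$
By (3.6), this proves (a) if $c$ is small.

Neither side of (b) changes when $V$ is translated, so assume $0\in V$. Then $|h(\zeta_1)-h(\zeta_2)|\le\|\zeta_1-\zeta_2\|$. Replacing $\gamma$ by $\tilde\gamma$ thus changes the left side of (b) by at most $2\int\|\gamma-\tilde\gamma\|$. After this replacement, only the divided intervals contribute.

On such an interval $I$, the function $g=h\circ\tilde\gamma$ is convex on each cell. The contribution of a cell $[a,b]$ is
$$\int_a^bg-\ell\,g\Big(\frac{a+b}2\Big)\le\ell^2\big[g'(b-)-g'(a+)\big].$$
At an interior node $t$, let $w_-$ and $w_+$ be the two slopes of $\tilde\gamma$. Convexity and the Lipschitz property of $h$ give, for small $s>0$,
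$$g(t+s)+g(t-s)-2g(t)\ge-s\|w_+-w_-\|.$$
Consequently
$$g'(t-)-g'(t+)\le\|w_+-w_-\|\le\int_{t-\ell}^{t+\ell}\|\gamma''\| .$$
Summing over the cells, $I$ contributes at most $2\ell^2\big(\max_I\|\gamma'\|+\int_I\|\gamma''\|\big)$.

Comparing $\gamma'$ with its average against a smooth bump on $I$, and integrating by parts, gives $\max_I\|\gamma'\|\le C|I|^{-2}A_I(\gamma)$. So $I$ contributes at most $C\theta^2\nu_I^{-2}A_I(\gamma)$. With (4.2) and (3.6), this proves (b) for small $c$.

Q.E.D.

### B. Exact Solution over a Polytope

The next lemma comes from Voorhoeve's method [14] and is not claimed as new. We include a proof of the form we need.

**Lemma 4.1.** Let a nonzero real scalar function $\varphi$ have exponents $\lambda_1,\dots,\lambda_r$, closed under conjugation, with $\max|\operatorname{Im}\lambda_j|=\omega$. Then $\varphi$ changes sign at most $r-1+\omega T/\pi$ times in $(0,T)$.

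**Proof of Lemma 4.1.**

For a smooth complex $g$ without zeros, put $\mathcal V(g)=\int_0^T|(\arg g)'|$. Suppose $g'$ also has no zeros, and let $\alpha\in[0,\pi]$ be the angle between $g$ and $g'$. The sign of $(\arg g)'$ is that of $\sin(\arg g'-\arg g)$. Hence $|(\arg g)'|\le|(\arg g')'|-\alpha'$ almost everywhere, and $\mathcal V(g)\le\mathcal V(g')+\pi$.

Order the exponents by increasing imaginary part. For a complex function $\varphi_1$ with these exponents, put $\varphi_{j+1}=(\partial-\lambda_j)\varphi_j$ and $g_j=e^{-\lambda_jt}\varphi_j$. For almost every $\varphi_1$, none of $\varphi_1,\dots,\varphi_r$ vanishes on $[0,T]$, because vanishing at a given time is a condition of real codimension two. Then
$$\mathcal V(g_j)\le\pi+T\operatorname{Im}(\lambda_{j+1}-\lambda_j)+\mathcal V(g_{j+1}).$$
As $g_r$ is constant, $\mathcal V(g_1)\le(r-1)\pi+2\omega T$.

Let such $\varphi_1$ tend to $\varphi$. Away from the zeros of $\varphi$, $(\arg g_1)'$ tends to $\omega$. An arbitrarily small neighborhood of each sign change contributes, in the limit, at least $\pi$. The number $M$ of sign changes therefore satisfies $\pi M+\omega T\le(r-1)\pi+2\omega T$.

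Q.E.D.

Suppose $\operatorname{conv}V$ is a polytope with $E$ edge directions. Call $\gamma$ *regular* if $\gamma\cdot w\not\equiv0$ for each edge direction $w$. Outside a finite set of times, these $E$ functions are then nonzero, and their signs determine the unique maximizing vertex. By Lemma 4.1, the solution of (4.1) for regular $\gamma$ has at most
$$E\,\lfloor r-1+\omega T/\pi\rfloor \tag{4.3}$$
switchings.

### C. Exact Solution over a Polygon

**Definition 4.1.** Let $U\subset\mathbb R^2$ be a convex polygon with $q\ge3$ sides. Let $H(\theta)$ be the number of its outer edge normals with angles in $(\theta,\theta+\pi]$. Choose $\theta_0$ maximizing $H$, and put
$$a=H(\theta_0),\qquad b=\max_{\theta_0\le\theta_1\le\theta_2\le\theta_0+\pi}\big[H(\theta_2)-H(\theta_1)\big],\qquad\kappa(U)=a+\frac b2 .$$

For a triangle, and for a regular polygon with $q$ odd, $a=(q+1)/2$ and $b=1$. For a centrally symmetric polygon, $\kappa=q/2$. Theorems 5.3 and 6.2 imply that $\kappa$ does not depend on the choice of $\theta_0$.

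We use a theorem of Saldanha, Shapiro and Shapiro [15, Theorem 1]. Suppose every nonzero solution of a homogeneous linear differential equation of order $r\ge3$, with continuous real coefficients and leading coefficient one, has at most $r-1$ zeros on an interval, counted with multiplicity. Then the Wronskian of two independent solutions has at most $2(r-2)$ zeros there. The same statement is immediate for $r=2$. For constant coefficients and real exponents, the hypothesis follows from Rolle's theorem.

**Theorem 4.2.** Let $V=U$ be a convex polygon, and let $\gamma$ be regular with $n+1$ real exponents, where $n\ge1$. Then the solution of (4.1) has at most $n\kappa(U)$ switchings.

**Proof of Theorem 4.2.**

In each interval of constancy, choose a time at which the maximizer is unique. A small perturbation of $\gamma$ with the same exponents preserves these maximizers. So we may assume that the two components of $\gamma$ are independent and have no common zero.

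The polar angle $\theta(t)$ of $\gamma$ is then smooth, and $\theta'$ is the Wronskian divided by $|\gamma|^2$. The zeros of $\theta'$ cut $[0,T]$ into at most $2n-1$ runs, on each of which $\theta$ is strictly monotone.

Let $\Lambda$ be a right-continuous step function on $\mathbb R$ that increases by one at the angle of each outer normal. Then $H(\theta)=\Lambda(\theta+\pi)-\Lambda(\theta)$, and $H(\theta+\pi)=q-H(\theta)$. The number of switchings is at most the sum, over the runs, of the absolute changes of $\Lambda(\theta(t))$.

On $[\theta_0,\theta_0+\pi]$, define
$$H_0(\theta)=\min\Big\{a-\frac b2,\ \min_{[\theta_0,\theta]}H+\frac b2\Big\}.$$
The definition of $b$ gives $|H-H_0|\le b/2$. Since $\min H=q-a$ and $b\le2a-q$, the function $H_0$ is nonincreasing from $a-b/2$ to $q-a+b/2$. Extend it by $H_0(\theta+\pi)=q-H_0(\theta)$, and write
$$\Lambda(\theta)=\frac{\Lambda(\theta)+\Lambda(\theta+\pi)}2-\frac{H_0(\theta)}2-\frac{H(\theta)-H_0(\theta)}2 .$$

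The absolute jumps of the first two terms are $\pi$-periodic. Their total over one period is $q/2+(2a-q-b)/2=a-b/2$.

The curve $\gamma$ meets each line through the origin at most $n$ times, counted with multiplicity. A meeting at the common end of two runs is a multiple one. So the first two terms contribute at most $n(a-b/2)$ over all runs. The third term changes by at most $b/2$ between the ends of a run. The total is at most
$$n(a-b/2)+(2n-1)b/2\le n\kappa(U).$$

Q.E.D.

## Chapter V. CHARACTERISTICS OF OPTIMAL AND NEARLY OPTIMAL CONTROLS

### A. Arbitrary Control Regions

**Theorem 5.1.** Let $0<\eta\le1$. Every point of depth $\eta$ in the reachable set $\bar R$ of (2.2) is reached exactly by an extreme control with at most $C(r+\omega_0T)/\sqrt\eta$ switchings.

**Proof of Theorem 5.1.**

Rename the depth $3\eta$, and put $D=\bar R-\bar R$. The given point $y$ then satisfies $y+3\eta D\subset\bar R$. Take the partition of Theorem 4.1 for the eigenvalues of $\bar F$, and let $K$ be its number of cells.

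Choose a finite set $V_0$ of extreme points of $\operatorname{conv}V$ whose support function is at least $h-\eta\|\cdot\|$. A sufficiently fine net of the extreme points has this property, since $\operatorname{conv}V-\operatorname{conv}V$ is a neighborhood of zero in its span.

Consider the constraints
$$\sum_Z\sum_{v\in V_0}w_{Z,v}\int_Ze^{\bar F(T-t)}\bar Gv\,dt=z,\qquad\sum_{v\in V_0}w_{Z,v}=1\ \text{ for each }Z,\qquad w\ge0. \tag{5.1}$$
Let $Q$ be the polytope of all $z$ for which they are feasible. By Theorem 4.1(b), the support function of $Q$ at $\psi$ is at least
$$\int_0^T h(\gamma_\psi)-2\eta\int_0^T\|\gamma_\psi\| .$$
Comparison with (2.4) gives $y+\eta D\subset Q$.

Fix a linear objective that is nonzero on every nonzero null vector of minimal support of the equations in (5.1). Up to scaling there are finitely many such vectors, and they include all edge directions of the feasible sets. For each $z\in Q$, the resulting linear program therefore has a unique solution $w(z)$. This solution is basic, so it has at most $K+r$ positive entries. It is continuous in $z$, because it is affine on the closed set where a given basis is optimal, and finitely many such sets cover $Q$.

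Fix an order on $V_0$, and define a control $v_z$ as follows. In the first half of a cell $Z$, apply the points $v\in V_0$ in order, each for the time $w_{Z,v}(z)|Z|/2$. In the second half, repeat them in reverse order. A cell with $s$ positive weights has $2s-1$ pieces. So $v_z$ has at most $K+2r$ pieces. Its terminal point $\Psi(z)$ is continuous in $z$.

Let $\bar v_z$ be obtained by averaging $v_z$ on each cell. By (5.1), its terminal point is $z$. On each cell, $v_z-\bar v_z$ has mean zero and is symmetric about the midpoint, so it is orthogonal to affine functions. Theorem 4.1(a) now gives
$$\psi\cdot(\Psi(z)-z)=\int_0^T(\gamma_\psi-\tilde\gamma_\psi)\cdot(v_z-\bar v_z)\,dt\le\eta\int_0^T\|\gamma_\psi\|\,dt$$
for every $\psi$. Thus $\Psi(z)-z\in\eta D$.

Since $D=-D$, the continuous map $z\mapsto y+z-\Psi(z)$ sends $y+\eta D$ into itself. By Brouwer's theorem it has a fixed point, and there $\Psi(z)=y$.

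Q.E.D.

**Theorem 5.2.** In problem (2.1), suppose $\mathcal S$ contains a point of depth $\delta\in(0,1]$ in $R$. For every $\varepsilon\in(0,1]$ there is an $\varepsilon$-optimal extreme control with at most
$$C\,\frac{n+\omega_0T}{\sqrt{\varepsilon\delta}}$$
switchings, where $C$ is absolute. In particular, the bound is $Cn/\sqrt{\varepsilon\delta}$ if every eigenvalue satisfies $|\operatorname{Im}\lambda|\le|\operatorname{Re}\lambda|$.

**Proof of Theorem 5.2.**

Let $S$ be the given point. The points of $\bar R$ with state part $S$ form a segment. Call its midpoint $y_0$.

Take any $y\in\bar R$, with state part $x$. Some $y_1\in\bar R$ has state part $S+\delta(S-x)$. Then $y_2=(\delta y+y_1)/(1+\delta)$ lies on the segment, and so does $2y_0-y_2$. Averaging these two points gives
$$y_0=\theta y+(1-\theta)y_3,\qquad y_3\in\bar R,\qquad\theta=\frac{\delta}{2+2\delta}\ge\frac\delta4 .$$
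Hence $y_0+\theta(z-y)\in\bar R$ for all $y,z\in\bar R$. That is, $y_0$ has depth $\theta$.

Let $y^*$ be the terminal point of an optimal control. The point $(1-\varepsilon)y^*+\varepsilon y_0$ has depth $\varepsilon\theta$. Its state part lies in $\mathcal S$, and its loss is at most $J^*+\varepsilon(J^{**}-J^*)$. Apply Theorem 5.1 to this point.

Q.E.D.

### B. Exactly Optimal Controls

**Theorem 5.3.** In problem (2.1), the following hold without any depth or general position assumption.

(a) If $\operatorname{conv}V$ is a polytope with $E$ edge directions, some optimal control is extreme and has at most $E\lfloor n+\omega T/\pi\rfloor$ switchings.

(b) If $U$ is a convex polygon, the loss is linear and the eigenvalues of $F$ are real, some optimal control is extreme and has at most $n\kappa(U)$ switchings.

**Proof of Theorem 5.3.**

An optimal terminal point $y^*$ lies on the boundary of $\bar R$ in $\mathbb R^{n+1}$, since its loss coordinate cannot be lowered.

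Add small real multiples of the identity to the diagonal blocks of a real Schur form of $\bar F$, so that the eigenvalues become distinct. Their imaginary parts are unchanged. Then perturb $\bar G$ so that $\bar Gw$ is a cyclic vector for each edge direction $w$. This gives a sequence of systems converging to (2.2) in which $\gamma_\psi$ is regular for every $\psi\ne0$.

Their reachable sets $\bar R_j$ are convex and converge to $\bar R$ in the Hausdorff metric. Hence there are boundary points $y_j$ of $\bar R_j$ tending to $y^*$. Otherwise, a fixed ball about $y^*$ would lie in infinitely many $\bar R_j$, and so in $\bar R$.

A supporting hyperplane at $y_j$ shows that a control reaching $y_j$ solves (4.1) almost everywhere for a regular $\gamma$. Its switchings are bounded by (4.3) in case (a), and by Theorem 4.2 in case (b). Pass to a subsequence along which the list of vertices is fixed and the switching times converge. The limiting control reaches $y^*$ and obeys the same bound.

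Q.E.D.

Part (a) combines classical tools and serves as the point of comparison for (b). It covers linear and minimum fuel losses over a polytope.

To compare it with (1.1), take a linear loss and a bounded region $U=\{u\ge0:Au=u_0\}$, with $A$ of size $k\times p$ and rank $k<p$. The edge directions are null vectors of $A$ of minimal support, so $E\le\binom p{k+1}$. For real eigenvalues, (a) is then smaller than (1.1) by a factor exceeding $(k+1)(n+1)$.

## Chapter VI. EXAMPLES

Both examples use the chain of integrators
$$\dot x_j=x_{j+1}+G_j\cdot u,\qquad j=1,\dots,n,\qquad x_{n+1}=0,\qquad u\in\mathbb R^2. \tag{6.1}$$
By choice of the $G_j$, the coordinate $x_1(T)$ can be made equal to $\int_0^T\gamma\cdot u$ for any polynomial curve $\gamma$ of degree at most $n-1$. By choice of the $G_j$ and $g_0$, the loss $\int_0^T(x_1+g_0\cdot u)$ can be made equal to $-\int_0^T\gamma\cdot u$ for any polynomial curve of degree at most $n$.

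### A. Nearly Optimal Controls

**Theorem 6.1.** There is an absolute $c>0$ with the following property. Let $n\ge2$ and $E\ge4$ be integers. Let $\omega\ge0$, $T>0$, $0\le\varepsilon\le1$ and $0<\delta\le1/2$, with $\varepsilon\delta\le c$. Then there is a problem (2.1) with $n$ states and linear loss such that:

1. $U$ is a regular $2E$-gon;
2. the eigenvalues lie in $[-i\omega,i\omega]$;
3. $\mathcal S$ contains a point of depth $\delta$ in $R$;
4. every piecewise constant $\varepsilon$-optimal control has at least
$$c\,(n+\omega T)\min\big\{E,\ (\varepsilon\delta)^{-1/2}\big\}$$
pieces. For $\varepsilon=0$, the minimum is $E$.

Thus, in this range, the smaller of (1.2) and the bound of Theorem 5.3(a) gives the worst-case number of pieces up to an absolute factor.

**Proof of Theorem 6.1.**

Inscribe $U$ in the unit circle. We arrange that $x_1(T)=\int_0^T\gamma\cdot u$ for a rotating curve $\gamma$.

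If $\omega T\ge n$, use a planar rotation of frequency $\omega$ with identity input matrix, and add $n-2$ idle states. Then $\gamma$ is a unit vector rotating at speed $\omega$.

If $\omega T<n$, use (6.1) with $d=n-1$ and the Chebyshev polynomials
$$\gamma=\Big(\cos d\phi,\ \frac{\sin d\phi}{\sin\phi}\Big),\qquad\cos\phi=\frac{2t}T-1 .$$
Here $\int_0^T|\gamma|\le CT$. For $\pi/3\le\phi\le2\pi/3$ we have $1\le|\gamma|\le2$, and
$$\det\Big(\gamma,\frac{d\gamma}{d\phi}\Big)=\frac{d-\sin(d\phi)\cos(d\phi)\cot\phi}{\sin\phi}$$
lies between $d/2$ and $2d$.

Put $Y=\int_0^Th(\gamma)\le\int_0^T|\gamma|$. In both cases there is a time interval on which the angle $\theta$ of $\gamma$ turns monotonically through a total $\Theta\ge c(n+\omega T)$, and on which
$$|\gamma|\,dt\ge c\,(Y/\Theta)\,|d\theta|. \tag{6.2}$$

Take $J=-x_1(T)=-\int_0^T\dot x_1$, which is a linear loss, and take $\mathcal S=\{x:x_1\ge(1-2\delta)Y\}$. Let $x^*\in R$ have $x_1^*=Y$. Since $R=-R$, the point $(1-2\delta)x^*\in\mathcal S$ has depth $\delta$. Also $J^{**}-J^*=2\delta Y$. An $\varepsilon$-optimal control therefore satisfies
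$$\int_0^T\big[h(\gamma)-\gamma\cdot u\big]\,dt\le2\varepsilon\delta Y. \tag{6.3}$$

Let $\pi/E\le\alpha\le\pi/4$. The integrand in (6.3) is nonnegative. If $u=0$, or if the angle between $\gamma$ and $u$ is at least $\alpha$, the integrand is at least
$$|\gamma|\big(\cos(\alpha/2)-\cos\alpha\big)\ge|\gamma|\alpha^2/4 .$$

Suppose $u$ has at most $\Theta/(8\alpha)$ pieces. Then the pieces on which $\theta$ turns by at least $4\alpha$ account for at least $\Theta/2$ of the turning. On each of them, the last estimate applies during at least half of the turning. By (6.2), the left side of (6.3) is at least $c_1\alpha^2Y$, for an absolute $c_1>0$.

Choose $\alpha=\max\{\pi/E,\sqrt{3\varepsilon\delta/c_1}\}$, which is at most $\pi/4$ when $\varepsilon\delta$ is small. This contradicts (6.3). So $u$ has more than $\Theta/(8\alpha)$ pieces.

Q.E.D.

### B. Optimal Controls over a Polygon

The construction below arranges half-turns of $\gamma$ in a tree. It was suggested by the nets that Eremenko and Gabrielov [16] attach to real rational functions, but none of their results is needed.

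**Theorem 6.2.** For every convex polygon $U$ and every $n\ge1$, there is a problem (2.1) with $n$ states, nilpotent $F$, linear loss and control region $U$ in which every optimal control has at least $(n-2)\kappa(U)$ switchings.

**Proof of Theorem 6.2.**

Say that a curve *forces* $M$ switchings if there are $M+1$ increasing times at which its maximizers over $U$ are unique and consecutive maximizers differ. This property survives small perturbations.

Use (6.1) with a free terminal state and loss $-\int_0^T\gamma\cdot u$. Optimal controls solve (4.1) almost everywhere. After an affine change of time, it is therefore enough to find a polynomial curve on $\mathbb R$, of degree at most $n$, that forces at least $(n-2)\kappa$ switchings.

Take $\theta_0,\theta_1,\theta_2$ attaining $a$ and $b$ in Definition 4.1. Increase all three slightly, so that the corresponding lines $L_0,L_1,L_2$ through the origin contain no edge normal. The three values of $H$ are unchanged.

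Suppose $b=0$. Take the unit vector at angle $\theta_0+\pi/2$, and add a large vector on $L_0$ multiplied by the Chebyshev polynomial of degree $n$. This curve sweeps $n$ times across $a$ normals, so it forces $na=n\kappa$ switchings.

Suppose $b>0$. Then the three lines are distinct and cut the plane into six sectors. Call the alternate sectors
$$(\theta_0,\theta_1),\qquad(\theta_2,\theta_0+\pi),\qquad(\theta_1+\pi,\theta_2+\pi)$$
*good*. Together they contain $a+H(\theta_2)-H(\theta_1)=a+b$ normals. The negative of each remaining sector is good.

We prove the following by induction on $j$: for every nonzero $w\in L_1\cup L_2$, some curve of degree $2j+1$ with leading coefficient $w$ forces $j(2a+b)$ switchings. For $j=0$, take $tw$.

For $j\ge1$, choose a line $tw+w_0$ missing the origin whose direction, starting from $-w$, first enters a good sector. It crosses the other two lines at times $\tau_1<\tau_2$. Put $d_i=1$ if the line crossed at $\tau_i$ is $L_0$, and $d_i=2j-1$ otherwise. The curve
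$$\Gamma(t)=(t-\tau_1)^{d_1}(t-\tau_2)^{d_2}(tw+w_0)$$
has degree $2j+1$ and leading coefficient $w$. The scalar factor is negative exactly between $\tau_1$ and $\tau_2$. So $\Gamma$ sweeps all three good sectors, and forces a total of $a+b$ switchings on three compact intervals that avoid the $\tau_i$.

The first nonzero Taylor term of $\Gamma$ at $\tau_i$ is $w_i(t-\tau_i)^{d_i}$, with $w_i$ on the line crossed there. Choose a curve $\Gamma_i$ of degree $d_i$ with leading coefficient $w_i$ as follows.

- If $w_i\in L_0$, take a line whose direction sweeps the half-plane $(\theta_0,\theta_0+\pi)$. It forces $a$ switchings.
- Otherwise, take the curve supplied by the induction hypothesis.

For small $s>0$, use Hermite interpolation to add to $\Gamma$ a polynomial of degree less than $d_1+d_2$. Choose it so that its Taylor terms of order less than $d_i$ at $\tau_i$ are those of $s^{d_i}\Gamma_i((t-\tau_i)/s)$, for $i=1,2$. The coefficients of this correction are $O(s)$. The resulting curve $\Gamma^s$ has the same degree and leading coefficient as $\Gamma$. As $s\to0$,
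$$\Gamma^s(t)\to\Gamma(t),\qquad s^{-d_i}\,\Gamma^s(\tau_i+st)\to\Gamma_i(t),$$
uniformly on compact sets.

For small $s$, the switchings counted for $\Gamma$, $\Gamma_1$ and $\Gamma_2$ all occur, on disjoint time intervals. Their total is
$$(a+b)+a+(j-1)(2a+b)=j(2a+b).$$
This completes the induction. Taking $j=\lfloor(n-1)/2\rfloor$ gives at least $(n-2)\kappa(U)$ switchings.

Q.E.D.
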